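# Beyond reshaped kernels: a uniformly random orthogonal 3×3 convolution is 1×1

Claude

*Autonomous unpublished manuscript*

## Abstract

Haar measure gives a canonical way to draw an orthogonal fully connected layer. Orthogonal convolutions of a given size do not form a group, and are instead drawn by special constructions. One of these was shown by Nait Saada, Naderi and Tanner (2024) to be Pseudo-iid. We ask what the *uniform* distribution looks like, defined by conditioning a kernel to be orthogonal up to a vanishing tolerance. For 3×3 layers with equally many input and output channels, we prove that it collapses onto the central tap: it is exactly the delta-orthogonal initialization. The same holds for windows of side three in every dimension. For strongly expanding layers and any window, the taps survive, and we compute their variances to first order. In one dimension we obtain an exact sampler and a beta-binomial variance profile. We derive the resulting Gaussian Process limits, and show that a stiff orthogonality prior makes such square layers pointwise whatever the data.

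## 1 Introduction

Wide random networks converge to Gaussian Processes under many initializations. Nait Saada, Naderi and Tanner (2024) proposed the Pseudo-iid class as a common framework for them. Their convolutional example reshapes a matrix with orthogonal columns into an energy-preserving kernel, and they point out that they do not claim this kernel to be uniformly distributed among all such kernels.

This paper starts from that remark. **What does a uniformly distributed orthogonal convolution look like, and is it Pseudo-iid?** Condition (ii) of their Definition 4 requires equal variance at all positions, or *taps*, of the filter. We show that the uniform law can violate it as badly as possible: in a square 3×3 layer, eight of the nine taps vanish.

**Why study the uniform law?** Any construction adds choices to the requirement of orthogonality, and these choices affect the limiting covariance. The uniform law isolates the effect of orthogonality alone. It is also what remains of an iid Gaussian prior when orthogonality is enforced ever more tightly.

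### 1.1 Related work

One-dimensional orthogonal convolutions factor into two-tap pieces built from projections (Vaidyanathan, 1993; Kautsky and Turcajová, 1994). Random kernels are usually obtained by randomizing such factors (Xiao et al., 2018; de Queiroz, 2021). Li et al. (2019) studied the components of the set of orthogonal kernels and showed that the usual two-dimensional factorization is incomplete. Su et al. (2022) and Boissin et al. (2026) give further parametrizations, and Wang et al. (2020) impose orthogonality by a penalty. To our knowledge, none of these works identifies a uniform law.

The Gaussian Process limit of iid convolutional networks is due to Garriga-Alonso et al. (2019) and Novak et al. (2019), and orthogonal weights are considered by Huang et al. (2021). Closest to our work, Xiao et al. (2018) derived the covariance recursion for a prescribed variance profile. They *designed* the delta-orthogonal kernel, with a Haar orthogonal central tap and zeros elsewhere, to improve signal propagation. We show that conditioning selects it. This differs from the observation of Li et al. (2019) that zero padding forces size one, since our signals have no boundary and nontrivial orthogonal kernels are plentiful.

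That singular points can dominate the volume of approximate solutions is a principle of singular learning theory (Watanabe, 2009). Our task is to find those points without a parametrization of the solution set.

### 1.2 Organization of the paper

Section 2 defines the uniform law and determines it for square and expanding layers. Section 3 gives examples and consequences for networks, and Section 4 lists what remains open. The proofs are in Appendices A–C, with supporting lemmas in Appendix D.

## 2 The uniform law on orthogonal convolutions

Consider a layer with $c$ input channels, $m\ge c$ output channels and a cubic window $\Lambda\subset\mathbb Z^d$ of side $k$. It has $q=k^d$ taps $U_\mu\in\mathbb R^{m\times c}$ and acts on square-summable signals by $(U\star x)_\alpha=\sum_\mu U_\mu x_{\alpha+\mu}$. On the torus $\mathbb T^d$, write
$$U(z)=\sum_\mu U_\mu z^\mu,\qquad U(z)^*U(z)=\sum_s R_sz^s,\qquad R_s=\sum_\mu U_\mu^*U_{\mu+s}.$$
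Matrix norms are operator norms unless marked $F$.

**Definition 1 (Defect).** The defect of $U$ is $D(U)=\sup_{z\in\mathbb T^d}\|U(z)^*U(z)-I\|$. The kernel is *orthogonal* if $D(U)=0$.

By Parseval's identity, $D(U)$ is the largest relative change in the energy of a signal.

**Definition 2 (Uniform law).** Let $\mathbb P_\varepsilon$ be normalized Lebesgue measure on $\mathcal T_\varepsilon=\{U:D(U)\le\varepsilon\}$. The *uniform law* is the weak limit of $\mathbb P_\varepsilon$ as $\varepsilon\to0$, when it exists. Its *profile* is $v_\mu=c^{-1}\mathbb E\|U_\mu\|_F^2$.

For $k=1$ this gives Haar measure. Conditioning an iid centered Gaussian kernel on $\mathcal T_\varepsilon$ gives the same limit, because $\sum_\mu\|U_\mu\|_F^2=c+O(\varepsilon)$ there. The law is invariant under $O(m)\times O(c)$, so each entry of $U_\mu$ has variance $v_\mu/m$. The profile sums to one, and a Pseudo-iid law must have $v_\mu=1/q$.

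### 2.1 The uniform law for square layers

Take $\Lambda=\{-1,0,1\}^d$, and put $r(U)^2=\sum_{\mu\ne0}\|U_\mu\|_F^2$ and $L=\log(e/\varepsilon)$.

**Theorem 1 (Collapse of square layers).** *Let $k=3$ and $m=c$. For all $c,d\ge1$, the uniform law exists and is delta-orthogonal: $U_0$ is Haar distributed on $O(c)$, and all other taps are zero. Moreover, for small $\varepsilon$:*

*(i) If $d=1$, then $\mathbb P_\varepsilon(r\ge\eta)\le K_{c,\eta}/L$ for each $\eta>0$.*

*(ii) If $d\ge2$, there are $K,J,\kappa>0$, depending only on $c$ and $d$, such that*
$$\mathbb P_\varepsilon(r\ge t\sqrt\varepsilon)\le KL^Jt^{-\kappa}\quad(t\ge1),\qquad \mathbb P_\varepsilon(r\le t\sqrt\varepsilon)\le Kt^{(q-1)c^2/2}\quad(t\le1).$$
*In particular $r=\varepsilon^{1/2+o(1)}$ in probability.*

For $c\ge2$, delta-orthogonal kernels form a lower-dimensional subset of the orthogonal ones, so surface measure would ignore them. They dominate because half of their off-center perturbations change the energy only at second order, and may therefore have size $\sqrt\varepsilon$.

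### 2.2 The uniform law for expanding layers

The reshaping construction requires $m\ge qc$. We now take $m>qc$. Let $N_s=\prod_i(k-|s_i|)$ count the pairs of taps with difference $s$, and set
$$H_\mu=\sum_{\nu\in\Lambda}\frac1{N_{\nu-\mu}},\qquad \bar H=\frac1q\sum_\mu H_\mu=\Big(2-\frac1k\Big)^d.$$
Write $(x)_j=x(x+1)\cdots(x+j-1)$.

**Theorem 2 (Expanding layers).** *Let $m>qc$, with $k$ and $d$ arbitrary.*

*(i) The uniform law exists, and*
$$v_\mu=\frac1q\Big[1+\frac cm(\bar H-H_\mu)+O\big((c/m)^{3/2}\big)\Big],$$
*with an implied constant depending only on $k$ and $d$.*

*(ii) Let $d=1$ and $\Lambda=\{0,\dots,k-1\}$. The uniform law is that of*
$$U(z)=(I-P_{k-1}+zP_{k-1})\cdots(I-P_1+zP_1)\,E_0.$$
*Here the $E_i$ are $m\times c$ isometries, $E_0$ is Haar distributed, and the projections $P_i=E_iE_i^\top$ form a Markov chain. Its transition density with respect to Haar measure on the Grassmannian is proportional to*
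$$|\det(E_i^\top E_{i-1})|^{t_i},\qquad t_i=(k-i)(m-2c).$$
*Distinct taps are uncorrelated, and the profile is beta-binomial:*
$$v_\mu=\binom{k-1}{\mu}\frac{(\gamma)_\mu(\gamma)_{k-1-\mu}}{(2\gamma)_{k-1}},\qquad\gamma=\frac{m-c}{m-2c}.$$

Suppose $k\ge3$. In one dimension $\gamma>1$, so the profile increases strictly towards the center and the law is never Pseudo-iid. In any dimension, a corner has $H_\mu=(1+\frac12+\dots+\frac1k)^d>\bar H$. The same conclusion therefore holds once $m/c$ exceeds a constant depending on $k$ and $d$.

## 3 The uniform law in practice

### 3.1 Examples

**Three taps.** In one dimension, the share of variance on the central tap is as follows.

| Orthogonal kernel | Central share |
|---|---|
| Reshaped orthogonal matrix | $1/3$ |
| Independent Haar projections of half rank | $1/2$ |
| Uniform, $m>3c$ | $(m-c)/(3m-4c)$ |
| Uniform, $m=c$ | $1$ |

**Expanding 3×3 layers.** To first order, $9v_\mu$ equals $1+\frac cm$ at the center, $1+\frac c{3m}$ at the edges and $1-\frac{7c}{12m}$ at the corners.

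**Exact sampling.** For step $i$ of Theorem 2(ii), draw a standard $c\times c$ Wishart matrix $W$ with $c+t_i$ degrees of freedom, and an independent standard Gaussian $m\times c$ matrix $Z$. Take $P_i$ to be the projection onto the range of $E_{i-1}W^{1/2}+(I-P_{i-1})Z$.

### 3.2 Implications for deep networks

**Gaussian Process limit.** Consider a network on a finite periodic grid, with $c_\ell$ channels in layer $\ell$ and independent $\mathcal N(0,\sigma_b^2)$ channel biases. The first layer has iid $\mathcal N(0,\sigma_W^2/(qc_0))$ weights. The later layers are
$$h^{(\ell)}=b^{(\ell)}+\sigma_W\sqrt{c_\ell/c_{\ell-1}}\;U^{(\ell)}\star\phi(h^{(\ell-1)}),$$
with independent uniform orthogonal kernels. Assume that $\phi$ is continuous and has at most linear growth.

**Theorem 3 (GP limit).** *Let $c_1,c_2,\ldots\to\infty$ jointly. Suppose that each layer $\ell\ge2$ either is square with $k=3$ or has $c_\ell\ge qc_{\ell-1}+2$. Pass to a subsequence along which*
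$$v^{(\ell)}_{\mu\nu}=\lim c_{\ell-1}^{-1}\,\mathbb E\operatorname{tr}\big(U_\mu^{(\ell)\top}U_\nu^{(\ell)}\big)$$
*exists. Then the channels of each fixed layer converge in finite-dimensional distributions to independent centered Gaussian Processes, indexed by inputs $X$ and pixels $\alpha$. For $\ell\ge2$ their covariance is*
$$\Sigma^{(\ell)}(X,\alpha;X',\alpha')=\sigma_b^2+\sigma_W^2\sum_{\mu,\nu}v^{(\ell)}_{\mu\nu}\,\mathbb E\big[\phi(h(X,\alpha+\mu))\,\phi(h(X',\alpha'+\nu))\big],$$
*where $h\sim\mathrm{GP}(0,\Sigma^{(\ell-1)})$ and $\Sigma^{(1)}$ is the covariance of the first layer.*

Square layers have $v_{\mu\nu}=\delta_{\mu0}\delta_{\nu0}$. One-dimensional expanding layers with convergent channel ratios have a diagonal, beta-binomial $v$. Neither case needs a subsequence. If all layers after the first are square, the covariance depends only on two input patches of side three, at every depth.

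**Bayesian Neural Networks.** The collapse persists under a soft penalty of the kind used by Wang et al. (2020), and it persists after observing data.

**Corollary 4.** *In a finite network, give each square layer of side three an independent prior proportional to*
$$p(U)\exp\Big(-\lambda\sum_s\|R_s-\delta_{s0}I\|_F^2\Big),$$
*and give the other parameters a fixed independent prior. Suppose $p$ and the likelihood are bounded, continuous and positive. As $\lambda\to\infty$, the off-center taps of these layers tend to zero in posterior probability.*

## 4 Conclusion

Conditioning on orthogonality changes the spatial structure of a convolution. It removes that structure in square layers of side three, and biases it towards the center in strongly expanding layers.

We have not treated square layers of other sizes, or the range $c<m\le qc$. The constants in Theorem 1 depend on $c$, so it does not say how small the tolerance must be as the width grows. Corollary 4 concerns posteriors and makes no claim about gradient descent.

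## A Proof of Theorem 1: collapse of square layers

Throughout, $\varepsilon$ is small and implied constants depend on $c$ and $d$. It suffices to prove (i) and (ii). They force every weak limit to be supported on $\{U_0\in O(c),\ r=0\}$, and left invariance then identifies it as Haar measure.

### A.1 Step 1: Reduction to normalized kernels

Let $\mathcal N^d_\varepsilon=\{V:V(\mathbf 1)=I,\ D(V)\le\varepsilon\}$, with volume taken in the affine space $V(\mathbf 1)=I$. Let $\mathcal N_\varepsilon^{\mathbb C}$ be the one-dimensional version with complex taps. Put $\eta(V)=\sup_z\|V(z)-I\|_F$.

Write $U=U(\mathbf 1)V$. If $D(U)\le\varepsilon$, then $D(U(\mathbf 1))\le\varepsilon$ and $D(V)\le3\varepsilon$. Conversely, if both factors have defect at most $\varepsilon/3$, then $D(U)\le\varepsilon$. The Jacobian is a power of $|\det U(\mathbf 1)|\asymp1$, and the matrices of defect at most $\varepsilon$ have volume $\asymp\varepsilon^{c(c+1)/2}$. Hence, for any Borel set $\mathcal E$,
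$$\mathbb P_\varepsilon(V\in\mathcal E)\lesssim\frac{\operatorname{vol}(\mathcal E\cap\mathcal N^d_{3\varepsilon})}{\operatorname{vol}(\mathcal N^d_{\varepsilon/3})},\qquad r(U)\asymp\eta(V).\tag{1}$$
Constant factors in $\varepsilon$ do not affect the estimates below.

Split $V=I+S_++S_-$, with $S_+(z)$ Hermitian and $S_-(z)$ skew-Hermitian. Each part ranges over a space of dimension $(q-1)c^2/2$, and
$$V^*V-I=2S_++(S_+-S_-)(S_++S_-).$$
Allowing $\sup\|S_+\|\le\varepsilon/4$ and $\sup\|S_-\|\le\sqrt\varepsilon/4$ gives
$$\operatorname{vol}(\mathcal N_\varepsilon^d)\gtrsim\varepsilon^{e_d},\qquad e_d=\tfrac34(3^d-1)c^2.\tag{2}$$
Conversely, $V\in\mathcal N^d_\varepsilon$ and $\eta(V)\lesssim t\sqrt\varepsilon$ with $t\le1$ force $S_+=O(\varepsilon)$ and $S_-=O(t\sqrt\varepsilon)$. This proves the second bound in (ii).

### A.2 Step 2: The one-dimensional case

Lemma 3 estimates the local volume of $\mathcal C_\varepsilon=\{\|R_1\|,\|R_2\|\le\varepsilon\}$. These estimates transfer to $\mathcal N^1_\varepsilon$ and $\mathcal N_\varepsilon^{\mathbb C}$. Indeed, $(V,g)\mapsto Vg$ is a diffeomorphism from $\{V(1)=I\}\times GL_c$ onto an open set, and $R_s(Vg)=g^*R_s(V)g$. Also $\sum_sR_s(V)=I$, so $R_1$ and $R_2$ control $D(V)$.

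Cover the compact set of exact solutions by finitely many neighborhoods from Lemma 3. These also cover the approximate solutions when $\varepsilon$ is small, so
$$\operatorname{vol}(\mathcal N^1_\varepsilon)\lesssim\varepsilon^{3c^2/2}L^c,\qquad\operatorname{vol}(\mathcal N_\varepsilon^{\mathbb C})\lesssim\varepsilon^{3c^2}L^c.\tag{3}$$

Near $I$, the real volume is $\gtrsim\varepsilon^{3c^2/2}L^{\lfloor c/2\rfloor}$. Any other normalized solution, of type $(n,a,b)$ in the sense of Lemma 3, loses at least a factor $L$:

- If $a\ne b$, it loses a power of $\varepsilon$.
- If $a=b\ge1$, then $n\le c-2$.
- If $a=b=0$, its first block is nonconstant.

Compactness and (1) now give (i).

### A.3 Step 3: Reduction from $d$ dimensions to slices

Let $d\ge2$ and write the variables as $(z,w)\in\mathbb T\times\mathbb T^{d-1}$. Fix $\theta\in(0,\pi)$, to be chosen in Step 5. By interpolation, a kernel is freely determined by its slices at the nodes $w\in\{1,e^{i\theta},e^{-i\theta}\}^{d-1}$, subject to conjugate nodes having conjugate taps. This leaves one real slice, at $w=\mathbf 1$, and $n_*=(3^{d-1}-1)/2$ complex slices.

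Use as coordinates the kernel $Q=V(1,\cdot)$ and the normalized slices $V_w(z)=Q(w)^{-1}V(z,w)$. This change of variables is injective on $\mathcal N_\varepsilon^d$. Its Jacobian is a constant times powers of $|\det Q(w)|\asymp1$. The image lies in
$$\Pi=\mathcal N_\varepsilon^{d-1}\times\mathcal N^1_\varepsilon\times(\mathcal N_{3\varepsilon}^{\mathbb C})^{n_*}.$$
Since $e_{d-1}+\frac32c^2+3c^2n_*=e_d$, induction on $d$ and (3) give
$$\operatorname{vol}(\mathcal N^d_\varepsilon)\lesssim\operatorname{vol}(\Pi)\lesssim\varepsilon^{e_d}L^J.\tag{4}$$
This matches (2) up to logarithms, although it ignores orthogonality between the nodes. We use that remaining constraint to exclude large off-center taps.

### A.4 Step 4: Locating a large slice

For a normalized kernel of defect $O(\varepsilon)$, at every point of the torus,
$$\|V-I\|_F^2=2\operatorname{Re}\operatorname{tr}(I-V)+O(\varepsilon).$$
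The trace has degree at most one in each variable, so its averages over $\mathbb T^d$ and over $\{\pm1\}^d$ agree. The torus average of the left side is $\asymp r(U)^2$.

Thus, if $r(U)\ge t\sqrt\varepsilon$ with $t$ large, some vertex $\sigma\in\{\pm1\}^d$ has $\|V(\sigma)-I\|_F\gtrsim r(U)$. It follows that $U$ changes by $\gtrsim r(U)$ along some edge of this cube. Sign changes and permutations of the variables preserve $\mathbb P_\varepsilon$ and $r$, and act transitively on edges. At the cost of a constant factor, we may assume that the edge joins $(1,\mathbf 1)$ to $(-1,\mathbf 1)$.

Write the real slice as $V_{\mathbf 1}(z)=Az^{-1}+B+Cz$, so that $V_{\mathbf 1}(-1)-I=-2(A+C)$. For a suitable $\kappa_0=\kappa_0(c,d)>0$, let
$$\mathcal E=\{V\in\mathcal N^d_\varepsilon:\ \eta(V)\ge t\sqrt\varepsilon,\ \ \max(\|A\|,\|C\|)\ge\kappa_0\eta(V)\}.$$
By (1) and (2), it remains to show $\operatorname{vol}(\mathcal E)\lesssim\varepsilon^{e_d}L^Jt^{-\kappa}$ for large $t$. We may assume $t\lesssim\varepsilon^{-1/2}$, since otherwise $\mathcal E$ is empty.

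### A.5 Step 5: Rotating the slice

**Case 1: $\|A\|\|C\|<2\varepsilon$.** One outer tap has norm at most $\sqrt{2\varepsilon}$. In a fixed small neighborhood of $I$, the constraint $\|A^\top B+B^\top C\|\le\varepsilon$ then bounds both outer taps by $5\sqrt\varepsilon$. This is impossible for $t>5/\kappa_0$.

By compactness, $V_{\mathbf 1}$ is therefore near an exact solution other than $I$ with $A=0$ or $C=0$. All of these have $a\ne b$ by Lemma 3. The real factor of $\Pi$ thus loses a factor $\varepsilon^{1/2}\lesssim1/t$ in (4), as required.

**Case 2: $\|A\|\|C\|\ge2\varepsilon$.** Since $\|A^\top C\|\le\varepsilon$, this forces $c\ge2$. Write $\eta=\eta(V)$ and suppose $\|C\|\ge\|A\|$, the other case being symmetric.

Choose $g_0\in SO(c)$ taking a top left singular vector of $C$ to one of $A$. Then $\|A^\top g_0Cg_0^\top\|=\|A\|\|C\|$, so
$$\|g_0Cg_0^\top-C\|\ge\|C\|-\varepsilon/\|A\|\ge\kappa_0\eta/2.$$
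Set $\Delta_g=gV_{\mathbf 1}g^\top-V_{\mathbf 1}$. The matrix just estimated is a Fourier coefficient of $\Delta_{g_0}$. Hence $\|\Delta_{g_0}(z_0)\|_F\ge\kappa_0\eta/2$ for some $z_0\in\mathbb T$.

Let $SO(c)$ act on $\Pi$ by conjugating the real slice alone. This action preserves volume. It replaces $V$ by
$$V^g(z,w)=V(z,w)+\Delta_g(z)\prod_{i=1}^{d-1}\frac{\operatorname{Re}w_i-\cos\theta}{1-\cos\theta}.$$
Choose $\theta$ so that $M:=\cot^2(\theta/2)=6/\kappa_0$. At $w_0=(-1,1,\dots,1)$ the product equals $-M$. Evaluating at $(z_0,w_0)$ and using $\operatorname{tr}\Delta_g=0$, we get
$$f(g):=\|V^g\|_F^2-\|V\|_F^2=M^2\|\Delta_g\|_F^2-2M\operatorname{Re}\langle V-I,\Delta_g\rangle.$$
Since $M\|\Delta_{g_0}\|_F\ge3\eta$, we have $f(g_0)\ge3\eta^2\ge3t^2\varepsilon$. On the other hand, $V^g\in\mathcal N_\varepsilon^d$ implies $|f(g)|\le2c\varepsilon$. By Lemma 4, such $g$ have Haar measure $\lesssim t^{-\kappa}$.

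Every orbit in $\Pi$ therefore meets the set of Case 2 in a proportion $\lesssim t^{-\kappa}$. By Fubini's theorem that set has volume $\lesssim t^{-\kappa}\operatorname{vol}(\Pi)$, and (4) completes the proof. ∎

## B Proof of Theorem 2: expanding layers

### B.1 Step 1: Reduction to the Gram matrix

Concatenate the taps into an $m\times qc$ matrix, with polar decomposition $SG^{1/2}$. By the Wishart formula, Lebesgue measure is proportional to
$$(\det G)^\tau\,dG\,dS,\qquad\tau=(m-qc-1)/2\ge0,$$
where $G\succ0$ and $dS$ is Haar measure.

The map $G\mapsto R$, given by $R_s=\sum_\mu G_{\mu,\mu+s}$, is linear and onto the space $\{R_{-s}=R_s^\top\}$. Let $e$ be the dimension of that space. The condition $D\le\varepsilon$ places $(R_s-\delta_{s0}I)_s$ in $\varepsilon$ times a fixed convex body. The slice $R_s=\delta_{s0}I$ contains the positive definite matrix $I/q$.

Rescale the transverse coordinates by $\varepsilon$ and apply dominated convergence. This shows that $\varepsilon^{-e}\operatorname{vol}(\mathcal T_\varepsilon)$ has a finite positive limit and that the uniform law exists. Under it, $G$ has density proportional to $(\det G)^\tau$ on the positive definite part of the slice.

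### B.2 Step 2: Concentration

Constants now depend only on $k$ and $d$. The matrix $Y=qG-I$ lies in
$$\mathcal S=\Big\{Y=Y^\top:\ \sum_\mu Y_{\mu,\mu+s}=0\text{ for all }s\Big\},$$
whose orthogonal complement consists of the symmetric block Toeplitz matrices. Its density is proportional to $\det(I+Y)^\tau$ and has its mode at zero.

Each tap is a contraction, so $I+Y\preceq q^2I$. The negative log density therefore has Hessian at least $\alpha=\tau/q^4$. For $\alpha>0$, we use two standard facts about such densities on convex sets. Linear functionals of unit norm are sub-Gaussian about their means with variance proxy $1/\alpha$ (see Ledoux, 2001). Integration by parts gives $\mathbb E\|Y\|_F^2\le\dim\mathcal S/\alpha$.

Put $\rho=c/m$. We may assume $\rho$ is small, since otherwise the expansion in (i) is trivial. By $O(c)$-invariance, the blocks of $\mathbb EY$ are scalar matrices. Hence $\|\mathbb EY\|\le\|\mathbb EY\|_F/\sqrt c\lesssim\sqrt\rho$. A $1/4$-net of the sphere, of size at most $9^{qc}$, now gives
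$$\mathbb P(\|Y\|\ge K\sqrt\rho+u)\le2e^{-\kappa mu^2}.$$
In particular $\mathbb E\|Y\|^3\lesssim\rho^{3/2}$, and $\mathbb P(\|Y\|\ge1/4)$ is exponentially small in $m$.

### B.3 Step 3: The profile

For a Lipschitz vector field $\xi$ on $\mathcal S$ supported in $\|Y\|\le1/2$, integration by parts and $\langle I,\xi\rangle=0$ give
$$\mathbb E\operatorname{div}\xi=\tau\,\mathbb E\langle Y(I+Y)^{-1},\xi\rangle.\tag{5}$$
Fix $\mu$. Let $Z\in\mathcal S$ be block diagonal with blocks $\zeta_\nu I$, where $\zeta_\nu=\delta_{\nu\mu}-1/q$. Define $TY=(ZY+YZ)/2$, and let $\mathcal P$ be the orthogonal projection onto $\mathcal S$.

Apply (5) to the fields $Z$ and $\mathcal PTY$, each multiplied by a Lipschitz cutoff equal to one on $\|Y\|\le1/4$. The cutoff errors are at most a polynomial in $m$ times $e^{-\kappa m}$, hence $O(c\rho^{3/2})$. Expanding $(I+Y)^{-1}$ yields
$$\mathbb E\operatorname{tr}(ZY)=\mathbb E\operatorname{tr}(ZY^2)+O(c\rho^{3/2}),\qquad \mathbb E\operatorname{tr}(ZY^2)=\frac{\operatorname{Tr}(\mathcal PT)}\tau+O(c\rho^{3/2}).$$

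The operator $T$ multiplies block $(\nu,\nu')$ by $(\zeta_\nu+\zeta_{\nu'})/2$. Since $\sum\zeta_\nu=0$, its trace on all symmetric matrices vanishes, as does the contribution of the Toeplitz shift $s=0$. Each pair $\pm s\ne0$ supplies $c^2$ orthonormal Toeplitz matrices, each spread evenly over $N_s$ pairs of taps. Thus
$$\operatorname{Tr}(\mathcal PT)=-\frac{c^2}2\sum_{\nu\ne\nu'}\frac{\zeta_\nu+\zeta_{\nu'}}{2N_{\nu'-\nu}}=\frac{c^2}2(\bar H-H_\mu).$$
Finally, $qv_\mu=1+c^{-1}\mathbb E\operatorname{tr}(ZY)$ and $2\tau=m(1+O(\rho))$. This proves (i).

### B.4 Step 4: The exact law in one dimension

We compute the Jacobian of the classical degree reduction. Let $U$ have degree $n\ge1$, with $U_n$ of rank $c$. Write $U_n=EB$, where $E$ is a local orthonormal frame for the range and $P=EE^\top$. The Blaschke–Petkantschin formula states that $dU_n\propto|\det B|^{m-c}\,dB\,dP$. Define
$$\widetilde U_\mu=(I-P)U_\mu+PU_{\mu+1}\quad(0\le\mu<n),\qquad X=E^\top U_0.$$
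For fixed $P$, the map $(U_0,\dots,U_{n-1},B)\mapsto(\widetilde U,X)$ is a linear isometry. Moreover,
$$U=(I-P+zP)\widetilde U+EX,\qquad B=E^\top\widetilde U_{n-1},\qquad R_n=X^\top B.$$
Changing variables from $X$ to $R_n$ therefore gives
$$dU\propto|\det B|^{m-2c}\,dP\,d\widetilde U\,dR_n.$$

When $R_n=0$, we have $X=0$ and $U^*U=\widetilde U^*\widetilde U$. The last tap of $\widetilde U$ again has rank $c$. By induction, $U\mapsto R$ is a submersion at every orthogonal kernel whose last tap has rank $c$. The coarea measures on these sets of kernels satisfy
$$\lambda_n(dU)\propto\det(U_n^\top U_n)^{(m-2c)/2}\,dP\,\lambda_{n-1}(d\widetilde U),$$
and $\lambda_0$ is Haar measure. By Step 1, the last tap has full rank almost surely and $\operatorname{vol}(\mathcal T_\varepsilon)\asymp\varepsilon^e$. The uniform law is therefore proportional to $\lambda_{k-1}$.

After $j$ factors the last tap is $P_j\cdots P_1E_0$, with Gram determinant $\prod_{i\le j}\det(E_i^\top E_{i-1})^2$. Multiplying over $j$ gives the density $\prod_i|\det(E_i^\top E_{i-1})|^{t_i}$. The integral of the $i$th factor over $P_i$ does not depend on $P_{i-1}$, which gives the stated Markov chain.

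To sample a transition, take a Gaussian $m\times c$ matrix $Z$ and tilt its law by $|\det(E_{i-1}^\top Z)|^{t_i}$. Before tilting, its range and Gram matrix are independent, so the tilted range has the required density. The tilt raises the degrees of freedom of the Wishart matrix $Z^\top P_{i-1}Z$ from $c$ to $c+t_i$. Removing an orthogonal polar factor on the right gives the sampler of Section 3.1.

By exchangeability of the resulting $m+t_i$ Wishart summands, $\mathbb E\operatorname{tr}(P_iP_{i-1})=c(c+t_i)/(m+t_i)$. Invariance under the stabilizer of $P_{i-1}$, together with $\operatorname{tr}P_i=c$, then gives
$$\mathbb E[P_i\mid\text{past}]=\frac{cI+t_iP_{i-1}}{m+t_i}.\tag{6}$$

### B.5 Step 5: The beta-binomial profile

Let $U^{(i)}$ be the product after $i$ factors, and put $P^{[1]}=P$ and $P^{[0]}=I-P$. Then $P_i^{[u]}U^{(i)}_\mu=P_i^{[u]}U^{(i-1)}_{\mu-u}$. By (6) and induction,
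$$c^{-1}\mathbb E\operatorname{tr}\big(U_\mu^{(i)\top}P_i^{[u]}U_\nu^{(i)}\big)=\delta_{\mu\nu}\,\mathbb P(\xi_1+\dots+\xi_i=\mu,\ \xi_i=u).$$
Here $(\xi_i)$ is the chain on $\{0,1\}$ with $\xi_0=1$ and $\mathbb P(\xi_i=1\mid\xi_{i-1})=(c+t_i\xi_{i-1})/(m+t_i)$. It is a two-color form of the Feller coupling (Arratia et al., 2003), and we compute its sum directly.

Put $x=c/(m-2c)$ and $y=(m-c)/(m-2c)$. With $j$ steps left and current state $u$, we claim that the remaining sum has law
$$p_j^u(\mu)=\binom j\mu\frac{(x+u)_\mu(y+1-u)_{j-\mu}}{(x+y+1)_j}.$$
This holds for $j=0$. For $u=1$, the required recursion is
$$(x+y+j)\,p_j^1(\mu)=(x+j)\,p_{j-1}^1(\mu-1)+y\,p_{j-1}^0(\mu).$$
After cancelling common factors, it reads $j(x+\mu)=(x+j)\mu+x(j-\mu)$, which is true. The case $u=0$ is symmetric. Taking $j=k-1$ and $u=1$ proves (ii), since $x+1=y=\gamma$. ∎

## C Proofs of Theorem 3 and Corollary 4

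**Proof of Theorem 3.** Fix finitely many inputs, and let $p$ range over all pairs of an input and a pixel. We show inductively that the preactivation matrix, with channels as rows, has the law of $Z\Gamma$ plus independent biases. Here $Z$ is standard Gaussian, and the fixed-size matrix $\Gamma$ converges in probability to a constant. This holds in the first layer.

Suppose it holds in a layer with $c$ channels and activations $x_p\in\mathbb R^c$. By continuity and linear growth of $\phi$, the law of large numbers holds uniformly for $\Gamma$ in compact sets. Hence $c^{-1}\langle x_p,x_{p'}\rangle\to\mathbb E[\phi(h_p)\phi(h_{p'})]$ in probability.

For the next kernel, $c^{-1}\operatorname{tr}(U_\mu^\top U_\nu)\to v_{\mu\nu}$ in probability. This is exact for square layers. For expanding layers, Appendix B.2 bounds the variance by $O(1/(\tau c))$, and $\tau\ge1/2$.

By right invariance, replace each $U_\mu$ by $U_\mu O$ with an independent Haar matrix $O$. For unit vectors $x,x'$ and $\|M\|\le1$, the fourth moments of $O$ give
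$$\mathbb E\big(x^\top O^\top MOx'-c^{-1}\langle x,x'\rangle\operatorname{tr}M\big)^2=O(1/c).$$
Let $Y$ be the next preactivation matrix without biases, with $m$ rows. Taking $M=U_\mu^\top U_\nu$ shows that $m^{-1}Y^\top Y$ converges in probability to the sum in Theorem 3, including its factor $\sigma_W^2$. By left invariance,
$$Y\overset d=Z(Z^\top Z)^{-1/2}(Y^\top Y)^{1/2}$$
for an independent Gaussian $Z$. Since $m^{-1}Z^\top Z\to I$, this closes the induction and identifies the covariance. ∎

**Proof of Corollary 4.** Let $\omega(\varepsilon)=\varepsilon^{c(c+1)/2+e_d}$, multiplied by $L^{\lfloor c/2\rfloor}$ when $d=1$. For fixed $\eta>0$, Appendix A shows that
$$\operatorname{vol}(\mathcal T_\varepsilon)\gtrsim\omega(\varepsilon),\qquad\operatorname{vol}(\mathcal T_\varepsilon\cap\{r\ge\eta\})=o(\omega(\varepsilon)).$$
The penalty is comparable to $\lambda D^2$. With $\varepsilon=\lambda^{-1/2}$, the prior probability of $\{r\ge\eta\}$ is therefore at most a constant times
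$$\sum_{j\ge0}e^{-\kappa4^j}\,\frac{\operatorname{vol}(\mathcal T_{2^j\varepsilon}\cap\{r\ge\eta\})}{\omega(\varepsilon)}.$$
Each ratio tends to zero. It is also at most $K2^{Kj}$, by the displayed bound when $2^j\varepsilon$ is small and by polynomial growth of $\operatorname{vol}(\mathcal T_u)$ otherwise. So the sum tends to zero.

The same estimate on the shells where $D\ge1$ shows that the priors are tight. The integral of the likelihood thus stays bounded below, and the posterior has uniformly bounded density with respect to the prior. ∎

## D Lemmas used in the proof of Theorem 1

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and let $\beta=\dim_{\mathbb R}\mathbb F$.

**Lemma 1.** *Near $x_0\in\mathbb R^N$, let $\Phi$ be smooth with $\Phi(x_0)=0$, and let $X$ be a submersion into $\mathbb F^{n\times n}$ with $\|X^2\|\lesssim\|\Phi\|$. Suppose that $\dim_{\mathbb R}(\ker d\Phi\cap\ker dX)\le N-\beta n^2-j$ at $x_0$. Then, near $x_0$,*
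$$\operatorname{vol}\{\|\Phi\|\le\varepsilon\}\lesssim\varepsilon^j\operatorname{vol}\{X\text{ near }X(x_0):\|X^2\|\lesssim\varepsilon\}.$$

*Proof.* The entries of $X$, together with $j$ suitable real components of $\Phi$, extend to a coordinate system. ∎

We also use an elimination identity. Partition the inner index of a product $FG$ as $\mathsf I\sqcup\mathsf J\sqcup\mathsf O$, and suppose that blocks $F_{\mathsf I'\mathsf I}$ and $G_{\mathsf J\mathsf J'}$ are invertible. Set
$$\widetilde F=F_{\mathsf{OO}}-F_{\mathsf{OI}}F_{\mathsf I'\mathsf I}^{-1}F_{\mathsf I'\mathsf O},\qquad \widetilde G=G_{\mathsf{OO}}-G_{\mathsf{OJ}'}G_{\mathsf{JJ}'}^{-1}G_{\mathsf{JO}}.$$
The corresponding row operations clear the columns $\mathsf I$ of $F$, and the column operations clear the rows $\mathsf J$ of $G$. Applied to $FG$, they therefore leave $\widetilde F\widetilde G$ in block $\mathsf{OO}$. Locally,
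$$\|\widetilde F\widetilde G\|\lesssim\|FG\|.\tag{7}$$
The same holds over the ring $\mathbb F[t]/(t^2)$.

**Lemma 2 (Almost square-zero matrices).** *For $0<\varepsilon\le1$,*
$$\operatorname{vol}\{X\in\mathbb F^{n\times n}:\|X\|\le1,\ \|X^2\|\le\varepsilon\}\asymp\varepsilon^{\beta n^2/2}L^{\lfloor n/2\rfloor}.$$
*Near any nonzero matrix, the upper bound holds with one fewer factor of $L$.*

*Proof.* The cases $n=0,1$ are immediate, and by scaling the radius of the ball is immaterial. We induct from $n-2$ to $n$.

*Upper bound.* A nonzero square-zero matrix is similar to $X_0=J_2\oplus X'$, where $J_2=e_1e_2^\top$. Apply (7) with $F=G=X$, using the entry $X_{12}$ as both pivots. The Schur complement $\widetilde X$, of size $n-2$, satisfies $\|\widetilde X^2\|\lesssim\|X^2\|$. Its differential at $X_0$ extracts the lower right block.

Suppose $Y$ has zero lower right block and $X_0Y+YX_0=0$. Its upper left block anticommutes with $J_2$, which leaves two parameters. In the upper right block, the first row determines the second. In the lower left block, the second column determines the first. Such $Y$ therefore span at most $2n-2$ dimensions over $\mathbb F$.

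Lemma 1 applies with $j=\beta(2n-2)$. Since $2n-2+(n-2)^2/2=n^2/2$, this gives the bound near $X_0$. By compactness and scaling, each dyadic shell $\|X\|\asymp u\ge\sqrt\varepsilon$ contributes at most a constant times
$$u^{\beta n^2}(\varepsilon/u^2)^{\beta n^2/2}L^{\lfloor n/2\rfloor-1}=\varepsilon^{\beta n^2/2}L^{\lfloor n/2\rfloor-1}.\tag{8}$$
There are $O(L)$ shells, and the remaining ball has volume $O(\varepsilon^{\beta n^2/2})$.

*Lower bound.* The similarity orbit of $J_2\oplus0$ has dimension $2n-2$ over $\mathbb F$, and its tangent vectors have zero lower right block. We thus have local coordinates
$$X=g(J_2\oplus X')g^{-1}+E,$$
where $g$ ranges over a transversal to the stabilizer and $E$ over a complementary space of dimension $2n-2$. If $X'^2$ and $E$ are $O(\varepsilon)$, so is $X^2$. By induction and scaling, (8) is then also a lower bound for each dyadic shell with $u\ge\varepsilon^{1/4}$. There are $\asymp L$ of these. ∎

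**Lemma 3 (Three taps).** *Up to constant unitary changes of basis over $\mathbb F$, every square kernel $U^\circ=Az^{-1}+B+Cz$ of defect zero has the form*
$$U^\circ=U'\oplus zI_a\oplus z^{-1}I_b,$$
*where $U'$ has size $n$ and an invertible central tap. Call $(n,a,b)$ its type. If an outer tap of $U'$ vanishes, then $U'$ is constant. Near $U^\circ$,*
$$\operatorname{vol}(\mathcal C_\varepsilon)\lesssim\varepsilon^{\beta(3c^2+(a-b)^2)/2}L^{\lfloor n/2\rfloor},$$
*with one fewer factor of $L$ if $U'$ is nonconstant. Near $U^\circ=I$, the matching lower bound holds.*

*Proof.* We have $R_2=A^*C$ and $R_1=A^*B+B^*C$.

*Normal form.* The equation $R_1=0$ and its adjoint show that $A$ and $C$ map $\ker B$ into $\ker B^*$. These spaces have equal dimension and $U^\circ(z)$ is unitary, so $U^\circ$ splits accordingly. On the block where $B=0$, normalize so that $A+C=I$. Then $A^*C=0$ makes $A$ and $C$ complementary orthogonal projections. On the other block, $R_1=0$ and invertibility of $B'$ show that $A'=0$ if and only if $C'=0$.

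*A square-zero coordinate.* Label the blocks $0,+,-$. For a nearby kernel, put $F=A^*+tB^*$ and $G=C+tB$, so that $FG=R_2+tR_1$ modulo $t^2$. Apply (7) with pivots $F_{--}$ and $G_{++}$. Write $\widetilde F=F_0+tF_1$ and $\widetilde G=G_0+tG_1$, where $F_1$ and $G_1$ are invertible. On $\mathcal C_\varepsilon$,
$$F_0G_0=O(\varepsilon),\qquad F_0G_1+F_1G_0=O(\varepsilon).$$
Set $X=G_1^{-1}G_0$. Multiplying the second relation on the right by $X$ and subtracting the first gives $F_1G_1X^2=O(\varepsilon)$. Hence $X^2=O(\varepsilon)$.

To first order at $U^\circ$, we have $X=B_{00}^{-1}C_{00}$. So $X$ is a submersion, and $X(U^\circ)\ne0$ if $U'$ is nonconstant.

*Counting constraints.* Let $Y$ be a perturbation annihilated by $dR_1$, $dR_2$ and $dX$. Then $U^{\circ*}Y+Y^*U^\circ$ is constant in $z$. We count free parameters over $\mathbb F$, block by block.

- In block $00$, the central tap of $Y$ determines the others through $dX=0$ and $dR_1=0$. This leaves at most $n^2$.
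- In block $++$, the function $z^{-1}Y_{++}+zY_{++}^*$ is constant, so $Y_{++}$ is $z$ times a constant. This leaves $a^2$. Block $--$ likewise leaves $b^2$.
- In blocks $+-$ and $-+$, the function $z^{-1}(Y_{+-}+Y_{-+}^*)$ is constant. This leaves at most $4ab$.
- In blocks $+0$ and $0+$, the function $z^{-1}Y_{+0}+yU'$ is constant, where $y=Y_{0+}^*$. Its coefficient of $z$ gives $y_1B'+y_0C'=0$, which determines $y_1$. Then $y$ and the constant determine $Y_{+0}$. This leaves at most $3an$. Blocks $-0$ and $0-$ likewise leave at most $3bn$.

The total is at most $c^2+2ab+n(a+b)$, out of $3c^2$. Lemma 1 therefore applies with
$$j=\beta\big(2c^2-2ab-n(a+b)-n^2\big).$$
Since $c=n+a+b$, we have $j+\beta n^2/2=\beta(3c^2+(a-b)^2)/2$. Lemma 2 now gives both upper bounds.

*Lower bound.* Near $I$, the matrices $B$, $X=B^{-1}C$ and $R_1$ are coordinates, and $R_2=R_1X-B^*BX^2$. Restrict $R_1$ and $X^2$ to small multiples of $\varepsilon$. By Lemma 2, the resulting subset of $\mathcal C_\varepsilon$ has volume $\gtrsim\varepsilon^{3\beta c^2/2}L^{\lfloor c/2\rfloor}$. ∎

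**Lemma 4 (Small values).** *There are $K,\kappa>0$, depending on $c$, with the following property. If $f$ is a real polynomial of degree at most four in the matrix entries, not identically zero on $SO(c)$, then*
$$\operatorname{Haar}\{g:|f(g)|\le u\sup\nolimits_{SO(c)}|f|\}\le Ku^\kappa.$$

*Proof.* The Remez inequality of Brudnyi and Ganzburg (1973) gives this estimate for polynomials of degree $p$ on a convex body, with Lebesgue measure and exponent $1/p$. Cover $SO(c)$ by finitely many Cayley charts $g_j(I+S)(I-S)^{-1}$, with $S$ skew and $\|S\|\le1$. On each chart Haar measure has bounded density, and $f\cdot\det(I-S)^4$ is a polynomial in $S$ of bounded degree.

Since $SO(c)$ is connected and $f$ is analytic, the supremum over one chart is a norm on the finite-dimensional space of such functions $f$. It is therefore comparable to the supremum over the group. Apply the Remez inequality on each chart and sum. ∎
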